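\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for the Adaptive Frank-Wolfe Method on Relatively Smooth Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Vyguzov and Stonyakin on the adaptive Frank-Wolfe method with a Bregman step size, with the same assumptions and the same constant. After normalization and truncation at $1$, a power of the residual satisfies $\theta_{j+1}\leq\theta_j(1-\theta_j/2)$ at every iteration, whatever the step length and the triangle scaling exponent. This one inequality replaces an induction with six cases. The argument also gives a sharper estimate and a short proof of the geometric rate for relatively strongly convex problems.
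\end{abstract}

\section{Introduction}

Relative smoothness \cite{bbt,lfn} lets a Bregman divergence take the place of the squared norm in the analysis of first-order methods. It covers, among other problems, D-optimal design and Poisson inverse problems. Vyguzov and Stonyakin \cite{vs} designed a Frank-Wolfe method for this setting that finds its smoothness parameters $L_j$ by backtracking. Their main result \cite[Theorem 1]{vs} bounds the residual after $k$ steps by $(2/(k+2))^{\gamma-1}R^2\max_{j<k}L_j$, where $\gamma\in(1,2]$ is the triangle scaling exponent and $R^2/2$ bounds the divergence on the feasible set.

The following arguments are known for this estimate and its close relatives.
\begin{itemize}
\item The proof in \cite{vs} follows the Euclidean proofs in \cite{brz,aiv}. It derives separate descent inequalities for full and short steps, and then runs an induction with three cases in the basis and three in the inductive step. The sequel \cite{vs2}, which also adapts $\gamma$, uses a progress lemma, a recurrence lemma and a separate induction for full steps.
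\item The usual Euclidean proof compares the step with a prescribed one, such as $2/(k+2)$; see \cite{cgm}. It relies on the step minimizing the upper model of the objective. The Bregman step of \cite{tpt} does so, but the step of \cite{vs} in general does not when $\gamma<2$.
\item Telescoping a negative power of the residual is classical; see \cite{polyak} and \cite[Lemma 4.1]{bly}. It is used for Frank-Wolfe methods in \cite{pena,ilh,zhao}. The bounds in \cite{ilh,zhao} start after a preliminary phase whose length depends on the initial residual.
\item The closest argument is in the revised version of \cite{vs}; see \cite[Theorem 3]{vsrev}. It telescopes reciprocals for $\gamma=2$ only, treats full and short steps separately, and ends with $2/k$ in place of $2/(k+2)$.
\end{itemize}
The goals of this paper are
\begin{itemize}
\item to obtain the exact estimate of \cite{vs}, for all $\gamma\in(1,2]$, from one recurrence that holds from the first iteration on,
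\item to derive a sharper estimate and the geometric rate from the same one-step inequality.
\end{itemize}
That inequality, Lemma~\ref{lem}, extends to all steps a bound known for full Euclidean steps (\cite[Lemma 2]{brz}, \cite[Lemma 1]{aiv}). A quantity like our $\theta_j$ serves as a trial step in \cite[(3.28)]{zhao}. The simplification comes from writing the recurrence for this truncated quantity itself. Then the exponent $\gamma$ drops out, and the initial condition $\theta_0\leq1$ holds by definition.

We use the following notation.
\begin{itemize}
\item $Q\subset\mathbb{R}^n$ is convex and compact, $f$ is convex and differentiable on $Q$, $x^*$ minimizes $f$ over $Q$, and $f^*=f(x^*)$.
\item $V(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle\geq0$ is the Bregman divergence of a convex function $h$ that is differentiable on $Q$.
\item For an iterate $x_j$, the point $s_j$ minimizes $\langle\nabla f(x_j),\cdot\rangle$ over $Q$, and
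\[
e_j=f(x_j)-f^*,\qquad g_j=\langle\nabla f(x_j),x_j-s_j\rangle,\qquad V_j=V(s_j,x_j).
\]
\end{itemize}

\begin{definition}[\cite{bbt,lfn}]
The function $f$ is relatively smooth with constant $L>0$ if
\begin{equation}\label{smooth}
f(x)\leq f(y)+\langle\nabla f(y),x-y\rangle+LV(x,y)\qquad\forall x,y\in Q.
\end{equation}
\end{definition}

\begin{definition}[\cite{hrx}]
The divergence $V$ has triangle scaling exponent $\gamma$ on $Q$ if
\begin{equation}\label{tse}
V\bigl((1-t)x+tz,\,(1-t)x+t\tilde z\bigr)\leq t^\gamma V(z,\tilde z)\qquad\forall x,z,\tilde z\in Q,\ t\in[0,1].
\end{equation}
\end{definition}

\section{Algorithm}

Let $1<\gamma\leq2$ and put $p=1/(\gamma-1)\geq1$. The method of \cite{vs}, restated as Algorithm~\ref{alg}, takes the step
\begin{equation}\label{step}
\alpha_j=\left(\min\left\{\frac{g_j}{2L_jV_j},\,1\right\}\right)^{p},
\end{equation}
read as $\alpha_j=1$ if $V_j=0$. It accepts the point $x_{j+1}=x_j+\alpha_j(s_j-x_j)$ when
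\begin{equation}\label{test}
f(x_{j+1})\leq f(x_j)-\alpha_jg_j+\alpha_j^\gamma L_jV_j.
\end{equation}

\begin{algorithm}[!ht]
\caption{The adaptive Frank-Wolfe method of Vyguzov and Stonyakin.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in Q$, $L_{-1}>0$.
\FOR{$j=0,1,2,\ldots$}
\STATE Compute $s_j$ and set $L_j=L_{j-1}/2$.
\STATE Compute $\alpha_j$ from \eqref{step} and set $x_{j+1}=x_j+\alpha_j(s_j-x_j)$.
\STATE If \eqref{test} fails, double $L_j$ and return to line 3.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Conditions \eqref{smooth} and \eqref{tse} are needed only to ensure that the doubling stops. Indeed, \eqref{tse} with $x=\tilde z=x_j$ and $z=s_j$ gives $V(x_{j+1},x_j)\leq\alpha_j^\gamma V_j$, so \eqref{smooth} implies \eqref{test} as soon as $L_j\geq L$. From now on, $L_j$ and $\alpha_j$ denote the accepted values.

We need one auxiliary lemma.

\begin{lemma}\label{lem}
If $M>0$ and $M\geq2L_jV_j$, then
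\begin{equation}\label{onestep}
\alpha_j\geq\bigl(\min\{e_j/M,\,1\}\bigr)^p\qquad\text{and}\qquad e_{j+1}\leq\left(1-\frac{\alpha_j}{2}\right)\min\{e_j,M\}.
\end{equation}
\end{lemma}

\begin{proof}
By the choice of $s_j$ and convexity, $g_j\geq\langle\nabla f(x_j),x_j-x^*\rangle\geq e_j$. With \eqref{step}, this gives the first claim. Also $\alpha_j^{\gamma-1}L_jV_j\leq g_j/2$ by \eqref{step}, so \eqref{test} yields
\[
e_{j+1}\leq e_j-\frac{\alpha_jg_j}{2}\leq\left(1-\frac{\alpha_j}{2}\right)e_j.
\]
This is the second claim unless $e_j>M$. In that event $\alpha_j=1$ by the first claim, and \eqref{test} gives $e_{j+1}\leq e_j-g_j+L_jV_j\leq M/2$.
\end{proof}

The main estimate now follows.

\begin{theorem}[{\cite[Theorem 1]{vs}}]\label{main}
Suppose that $1<\gamma\leq2$, $R>0$ and $V(x,y)\leq R^2/2$ for all $x,y\in Q$. Then the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{rate}
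f(x_k)-f^*\leq\left(\frac{2}{k+2}\right)^{\gamma-1}R^2\max_{0\leq j<k}L_j\qquad\forall k\geq1.
\end{equation}
\end{theorem}

\begin{proof}
Fix $k\geq1$; we may assume $e_k>0$. Put $M=R^2\max_{0\leq j<k}L_j$ and $\theta_j=(\min\{e_j/M,1\})^p$. Since $p\geq1$, Lemma~\ref{lem} gives, for $0\leq j<k$,
\[
\theta_{j+1}\leq\left(1-\frac{\alpha_j}{2}\right)^p\theta_j\leq\left(1-\frac{\theta_j}{2}\right)\theta_j.
\]
Hence $1\geq\theta_0\geq\dots\geq\theta_k>0$ and
\[
\frac1{\theta_{j+1}}\geq\frac1{\theta_j}+\frac1{2-\theta_j}\geq\frac1{\theta_j}+\frac12.
\]
Summing, we get $1/\theta_k\geq1+k/2$. Thus $\theta_k\leq2/(k+2)<1$, so $e_k=M\theta_k^{\gamma-1}$, and \eqref{rate} follows.
\end{proof}

The proof of the main theorem is now complete. The rest of the paper records further consequences.

\begin{remark}
Only values below $L$ are ever doubled, so $L_j\leq\max\{L_{j-1}/2,\,2L\}$. If $L_{-1}\leq4L$, the maximum in \eqref{rate} is therefore at most $2L$.
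\end{remark}

\begin{remark}
A sharper estimate comes from applying Lemma~\ref{lem} with $M=L_jR^2$ at iteration $j$. Assume $e_k>0$ and put $u_j=\min\{e_j,L_jR^2\}$. By \eqref{onestep} and Bernoulli's inequality $(1-t)^{-p}\geq1+pt$,
\[
e_{j+1}^{-p}\geq u_j^{-p}\left(1+\frac{p\alpha_j}{2}\right)\geq u_j^{-p}+\frac p2(L_jR^2)^{-p}\qquad(0\leq j<k).
\]
Summing, with $u_0\leq L_0R^2$ and $u_j\leq e_j$ for $j\geq1$, we obtain
\[
f(x_k)-f^*\leq R^2\Biggl(L_0^{-p}+\frac p2\sum_{j=0}^{k-1}L_j^{-p}\Biggr)^{-1/p}
\leq\left(\frac{2}{pk+2}\right)^{\gamma-1}R^2\max_{0\leq j<k}L_j.
\]
The last bound improves \eqref{rate} whenever $\gamma<2$, and the middle one is not spoiled by a few large $L_j$. For $\gamma=2$, the sum $\sum_j1/L_j$ already appears in the proof of \cite[Theorem 3]{vsrev}.
\end{remark}

\subsection{Geometric rate under relative strong convexity}

The second theorem of Vyguzov and Stonyakin is proved through an angle condition and an auxiliary minimization. By Lemma~\ref{lem}, a lower bound on the step is enough.

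\begin{definition}[\cite{lfn}]
The function $f$ is relatively strongly convex with constant $\mu>0$ if
\begin{equation}\label{strong}
f(x)\geq f(y)+\langle\nabla f(y),x-y\rangle+\mu V(x,y)\qquad\forall x,y\in Q.
\end{equation}
\end{definition}

Let $D>0$ be the Euclidean diameter of $Q$, and let $\delta=\operatorname{dist}(x^*,\partial Q)\in[0,D/2]$.

\begin{theorem}\label{geom}
Assume \eqref{strong} and the hypotheses of Theorem~\ref{main}. Let $\epsilon>0$ and $k\geq1$. Then either $V(x^*,x_j)\leq\epsilon$ for some $j<k$, or
\[
f(x_k)-f^*\leq\left(1-\frac a2\right)^k\bigl(f(x_0)-f^*\bigr),\qquad
a=\left(\min\left\{\frac{D}{D-\delta}\cdot\frac{\mu\epsilon}{R^2\max_{0\leq j<k}L_j},\,1\right\}\right)^p.
\]
\end{theorem}

\begin{proof}
Suppose that $V(x^*,x_j)>\epsilon$ for all $j<k$. Fix such a $j$ and put $r=\|x^*-x_j\|_2>0$. As in the Euclidean analysis \cite{lj}, extend the segment from $x_j$ beyond $x^*$. The point $z=x^*+(\delta/r)(x^*-x_j)$ lies in $Q$, so $r+\delta\leq D$. By \eqref{strong}, $\langle\nabla f(x_j),x_j-x^*\rangle\geq\mu\epsilon$. Therefore
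\[
g_j\geq\langle\nabla f(x_j),x_j-z\rangle=\left(1+\frac\delta r\right)\langle\nabla f(x_j),x_j-x^*\rangle\geq\frac{D}{D-\delta}\,\mu\epsilon.
\]
Now \eqref{step} gives $\alpha_j\geq a$, and Lemma~\ref{lem} gives $e_{j+1}\leq(1-a/2)e_j$.
\end{proof}

\begin{remark}
Take $R^2=2\max_{x,y\in Q}V(x,y)$. Then \cite[Theorem 2]{vsrev} is the above estimate for $\delta>0$, with $D/(D-\delta)$ replaced by $\gamma(1+p)^{1/p}\delta/D$. Since $\gamma(1+p)^{1/p}\leq4$ and $4\delta(D-\delta)\leq D^2$, it follows from Theorem~\ref{geom}.
\end{remark}

\begin{remark}
We compare with the revised statement because the earlier one, \cite[Theorem 2]{vs}, has $\epsilon$ in place of $\epsilon^p$ in the contraction factor, and this can fail. Take $f(x)=h(x)=x^2/2$, $Q=[-1,1]$, $\gamma=5/4$, $L_{-1}=4$, $x_0=t$ and $\epsilon=t^2/4$, with $t>0$ small. Then $L_0=2$, $L_1=1$ and $\alpha_0,\alpha_1\leq t^4$, so $x_1$ and $x_2$ both equal $t-O(t^4)$. Hence $V(x^*,x_1)>\epsilon$ and $e_2/e_0=1-O(t^3)$. The earlier statement would give $e_2/e_0\leq1-ct^2$ with $c>0$ independent of $t$.
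\end{remark}

\section{Conclusion}

We proved the convergence estimate of \cite{vs} at full strength, using only convexity, the step rule and the acceptance test. Truncating the residual puts the first iteration, the full steps and the short steps into one recurrence, which does not involve $\gamma$ and telescopes to $2/(k+2)$. The same one-step inequality gives a bound in terms of all the accepted parameters $L_j$, as well as the geometric rate under relative strong convexity. The algorithm itself is unchanged, so we refer to \cite{vs} for experiments.

\end{document}
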